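# Asymptotics for the Combined $L_0$ and $L_1$ Penalty via Convex Conjugates

Claude

*Autonomous unpublished manuscript*

### Abstract

Limit distributions are a basic tool for comparing penalized least squares estimators. Liu and Wu (2007) obtained such a limit for a nonconvex penalty that combines the $L_0$ and $L_1$ penalties. Their proof applies an argmin theorem for stochastic processes, together with a uniqueness lemma whose proof is omitted. In this article, we give a short, complete proof that uses neither. We bound the estimator between two difference quotients of the conjugate of the objective function, which is convex whatever the penalty. This one inequality yields both the almost sure uniqueness of the limiting minimizer and the convergence to it. The original assumptions are unchanged, and weak convergence is needed only in $\mathbf R^p$.

**Key Words:** Convex conjugate, limit distribution, nonconvex penalty, regularization, variable selection.

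## 1 Introduction

Penalized least squares is widely used to estimate regression coefficients and select variables in one step. The LASSO of Tibshirani (1996) does this with the $L_1$ penalty, at the cost of shrinking large coefficients. To reduce that bias, Liu and Wu (2007) mixed $L_1$ with a continuous approximation of $L_0$. Their main theoretical result, their Theorem 2, identifies the limit distribution of the resulting estimator as that of the minimizer of a random function $V$.

The usual route to such results goes back to Knight and Fu (2000). One shows that the rescaled objective converges to $V$ as a stochastic process, that its minimizer is bounded in probability, and that $V$ has a unique minimizer almost surely. One then applies an argmin theorem (Kim and Pollard, 1990; van der Vaart and Wellner, 1996). Liu and Wu (2007) took this route. So did Hejný et al. (2024) for convex penalties and Ghosh et al. (2026) for the logarithmic penalty.

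In the last two papers $V$ is strictly convex. For the combined penalty, however, $V$ can be nonconvex, and uniqueness needs an argument. Liu and Wu (2007) stated it as a lemma without details. General uniqueness results are available in Kim and Pollard (1990) and Cox (2020), but using one of them adds a second substantial theorem to the proof.

Convex analysis offers another view of a minimizer, as a subgradient of the conjugate function (Rockafellar, 1970). Pimentel (2014) used this kind of linear perturbation to characterize when a process has a unique maximizer, and his inequality (10) is the closest precedent we know for our argument. Hansen and Sokol (2014) and Liu, Adhikari and Pandit (2026) used the fact that nonconvex projections and proximal maps are, almost everywhere, gradients of convex functions. It is also classical that difference quotients transfer convergence from convex functions to their derivatives. This device is known in statistical mechanics as Griffiths' lemma (Griffiths, 1964; see also Rockafellar, 1970, Sections 24–25).

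In this paper, we combine these known ideas to prove the theorem of Liu and Wu (2007) directly. Our contribution is the observation that the inequality which gives uniqueness also bounds the distribution function of the estimator from both sides. The argmin theorem is then unnecessary.

Section 2 describes the model and the penalty. Section 3 introduces the conjugate and states the results. Section 4 compares the new proof with the usual one. All proofs are given in the Appendix.

## 2 Regularization

Let $Y_i=\mathbf x_i^T\mathbf w+\varepsilon_i$; $i=1,\dots,n$, where the $\mathbf x_i\in\mathbf R^p$ are nonrandom and the errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. For fixed $\epsilon>0$ and $0\le\gamma\le1$, the combined penalty is

$$CL_\gamma^\epsilon(\boldsymbol\phi)=\sum_{j=1}^p\left[(1-\gamma)\min(|\phi_j|/\epsilon,\,1)+\gamma|\phi_j|\right].$$

Given $\lambda_n\ge 0$, the estimator $\hat{\mathbf w}_n$ is a global minimizer of

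$$Z_n(\boldsymbol\phi)=\frac1n\sum_{i=1}^n(Y_i-\mathbf x_i^T\boldsymbol\phi)^2+\frac{\lambda_n}{n}CL_\gamma^\epsilon(\boldsymbol\phi).$$

Ties may be broken in any measurable way. The design conditions are those of Liu and Wu (2007):

$$A_n=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^T\to A,\qquad \kappa_n=\frac{1}{\sqrt n}\max_{1\le i\le n}\|\mathbf x_i\|\to0. \tag{1}$$

When $A$ is nonsingular, $A_n$ is positive definite for large $n$, and then $\hat{\mathbf w}_n$ exists. We consider only such $n$.

The Lindeberg–Feller central limit theorem gives

$$\mathbf W_n=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\mathbf x_i\ \to_d\ \mathbf W\sim N(\mathbf 0,\sigma^2A). \tag{2}$$

Indeed, $\mathbf W_n$ has covariance $\sigma^2A_n$, and its Lindeberg sum at level $\delta>0$ is at most $\mathrm{tr}(A_n)E[\varepsilon_1^2I(\kappa_n|\varepsilon_1|>\delta)]\to0$. If the covariates are centered, centering the response changes $Z_n$ only by a constant, so that convention is covered too.

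We need two properties of the penalty. Each summand is continuous and piecewise linear, with possible knots at $0$ and $\pm\epsilon$. Hence there are constants $K,\rho>0$ such that

$$|CL_\gamma^\epsilon(\mathbf w+\mathbf v)-CL_\gamma^\epsilon(\mathbf w)|\le K\|\mathbf v\|\quad\text{for all }\mathbf v, \tag{3}$$

$$CL_\gamma^\epsilon(\mathbf w+\mathbf v)-CL_\gamma^\epsilon(\mathbf w)=D(\mathbf v)\quad\text{for }\|\mathbf v\|\le\rho. \tag{4}$$

Here $D$ is read off from the one-sided slopes at each $w_j$:

$$\begin{aligned}
D(\mathbf v)={}&\gamma\sum_{j=1}^p\Big[v_j\,\mathrm{sign}(w_j)I(w_j\ne0)+|v_j|I(w_j=0)\Big]\\
&+\frac{1-\gamma}{\epsilon}\sum_{j=1}^p\Big[|v_j|I(w_j=0)+v_j\,\mathrm{sign}(w_j)I(0<|w_j|<\epsilon)+\frac{\mathrm{sign}(w_j)v_j-|v_j|}{2}I(|w_j|=\epsilon)\Big].
\end{aligned}$$

Notice that $D(t\mathbf v)=tD(\mathbf v)$ for $t>0$.

## 3 A New Approach through the Conjugate

Define

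$$\begin{aligned}
G_n(\mathbf u)&=\mathbf u^TA_n\mathbf u+\lambda_n\left[CL_\gamma^\epsilon(\mathbf w+\mathbf u/\sqrt n)-CL_\gamma^\epsilon(\mathbf w)\right],\\
G(\mathbf u)&=\mathbf u^TA\mathbf u+\lambda_0D(\mathbf u),
\end{aligned}$$

where $\lambda_0\geq 0$. Expanding the squares shows that

$$n\left[Z_n(\mathbf w+\mathbf u/\sqrt n)-Z_n(\mathbf w)\right]=G_n(\mathbf u)-2\mathbf u^T\mathbf W_n, \tag{5}$$

so $\mathbf U_n=\sqrt n(\hat{\mathbf w}_n-\mathbf w)$ minimizes the right side of (5). Only the linear term there is random. This suggests working with the conjugates of $G_n/2$ and $G/2$, the nonrandom functions

$$M_n(\mathbf z)=\sup_{\mathbf u}\left[\mathbf u^T\mathbf z-\tfrac12G_n(\mathbf u)\right],\qquad M(\mathbf z)=\sup_{\mathbf u}\left[\mathbf u^T\mathbf z-\tfrac12G(\mathbf u)\right]. \tag{6}$$

### 3.1 Geometry of the Conjugate

Each $\mathbf u$ in (6) defines an affine function of $\mathbf z$ with slope $\mathbf u$, and $M$ is the upper envelope of these functions. Thus $M$ is convex even when $G$ is not. A minimizer of $G(\mathbf u)-2\mathbf u^T\mathbf z$ is the slope of a plane that touches the graph of $M$ from below at $\mathbf z$. It therefore lies between the backward and forward difference quotients of $M$, and two minimizers can occur only at a corner of $M$.

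As an illustration, take $p=1$, $A=1$, $w=\epsilon$, $\gamma<1$ and $\lambda_0>0$. Put $\alpha=\lambda_0\gamma/2$ and $\beta=\alpha+\lambda_0(1-\gamma)/(2\epsilon)$. Then

$$G(u)=u^2+2\min(\alpha u,\beta u),\qquad M(z)=\tfrac12\max\{(z-\alpha)^2,(z-\beta)^2\}.$$

The only corner of $M$ is at $z=(\alpha+\beta)/2$, where the two minimizers $\pm(\beta-\alpha)/2$ are its one-sided slopes. At every other $z$ the minimizer is $M'(z)$.

### 3.2 Some Asymptotic Properties

We keep the numbering of Liu and Wu (2007). Their consistency theorem is included for completeness, with a standard proof, and is not used later. Since its limit criterion may have several minimizers, we state it in terms of the distance to the set of minimizers.

**Theorem 1** *Assume (1) with $A$ nonsingular, and let $\lambda_n/n\to\lambda_0\in[0,\infty)$. Set*

$$Z(\boldsymbol\phi)=(\boldsymbol\phi-\mathbf w)^TA(\boldsymbol\phi-\mathbf w)+\lambda_0CL_\gamma^\epsilon(\boldsymbol\phi).$$

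*Then $\mathrm{dist}(\hat{\mathbf w}_n,\mathrm{argmin}(Z))\to_p0$. In particular, $\hat{\mathbf w}_n\to_p\mathbf w$ when $\lambda_n=o(n)$.*

The main result is the following.

**Theorem 2** *Assume (1) with $A$ nonsingular, and let $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$. With $\mathbf W\sim N(\mathbf 0,\sigma^2A)$, set*

$$V(\mathbf u)=-2\mathbf u^T\mathbf W+\mathbf u^TA\mathbf u+\lambda_0D(\mathbf u).$$

*Then $V$ almost surely has a unique minimizer, namely the vector $\nabla M(\mathbf W)$ of partial derivatives of $M$ at $\mathbf W$, and*

$$\sqrt n(\hat{\mathbf w}_n-\mathbf w)\to_d\mathrm{argmin}(V).$$

The function $V$ is exactly that of Liu and Wu (2007). Every $\mathbf w$ is allowed, including the case in which $|w_j|=\epsilon$ for some $j$ and $V$ is nonconvex.

## 4 Discussion

In this article, we have derived the limit distribution for the combined penalty from one inequality, (7) below. Compared with the route in Section 1, the proof needs no weak convergence of processes, no argmin theorem and no outside uniqueness result. What remains of the tightness step is a quadratic lower bound on the nonrandom functions $G_n$. The saving comes from taking limits of optimal values instead of optimizers. Optimal values of uniformly close functions are always close, whereas their optimizers need not be. As a result, we also need no subsequences, almost sure representations or measurable selections.

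Besides (2), the proof uses Fubini's theorem, basic properties of convex functions that are recalled where needed, and Slutsky's lemma and the continuous mapping theorem in $\mathbf R^p$. It also uses the portmanteau inequalities: if $\mathbf X_n\to_d\mathbf X$ in $\mathbf R^p$, then $\liminf P(\mathbf X_n\in O)\ge P(\mathbf X\in O)$ for open $O$, and $\limsup P(\mathbf X_n\in F)\le P(\mathbf X\in F)$ for closed $F$ (van der Vaart, 1998, Chapter 2).

The penalty enters only through the continuity, quadratic growth and locally uniform convergence of $G_n$. Normality enters only through the fact that $\mathbf W$ has a density. The same proof therefore applies to other penalties and error sequences with these properties. It does rely on the linear form of the random term in (5), so the absolute and hinge losses would need an additional approximation step.

## Appendix

**Proof of Theorem 1:** Put $H_n(\mathbf v)=Z_n(\mathbf w+\mathbf v)-Z_n(\mathbf w)$ and $H(\mathbf v)=Z(\mathbf w+\mathbf v)-Z(\mathbf w)$. By (3) and (5), $|H_n(\mathbf v)-H(\mathbf v)|\le\eta_n(1+\|\mathbf v\|^2)$ for all $\mathbf v$, where

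$$\eta_n=\|A_n-A\|+2\|\mathbf W_n\|/\sqrt n+K|\lambda_n/n-\lambda_0|\to_p0.$$

The function $H$ is continuous and grows quadratically, so it has a minimizer $\mathbf v_0$. For the same reason, each $\delta>0$ admits a $c>0$ such that $H(\mathbf v)-H(\mathbf v_0)\ge c(1+\|\mathbf v\|^2)$ whenever $\mathrm{dist}(\mathbf v,\mathrm{argmin}(H))\ge\delta$. Since $\hat{\mathbf v}=\hat{\mathbf w}_n-\mathbf w$ satisfies $H_n(\hat{\mathbf v})\le H_n(\mathbf v_0)$,

$$H(\hat{\mathbf v})-H(\mathbf v_0)\le\eta_n(2+\|\mathbf v_0\|^2)(1+\|\hat{\mathbf v}\|^2).$$

Hence $\mathrm{dist}(\hat{\mathbf v},\mathrm{argmin}(H))\ge\delta$ forces $\eta_n\ge c/(2+\|\mathbf v_0\|^2)$, an event whose probability tends to $0$. ∎

For $h\ne0$, let $\Delta_hM(\mathbf z)$ be the vector with components $[M(\mathbf z+h\mathbf e_j)-M(\mathbf z)]/h$, where $\mathbf e_j$ is the $j$-th unit vector. Inequalities between vectors, strict or not, are meant to hold in every component.

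**Lemma 1** *Let $G:\mathbf R^p\to\mathbf R$ be any function for which $M$, defined as in (6), is finite everywhere.*

*(a) If $\mathbf u$ minimizes $G(\mathbf u)-2\mathbf u^T\mathbf z$, then*

$$\Delta_{-h}M(\mathbf z)\le\mathbf u\le\Delta_hM(\mathbf z)\quad\text{for all }h>0. \tag{7}$$

*(b) $M$ is continuous. For Lebesgue almost every $\mathbf z$, its partial derivatives exist, and $\Delta_{-h}M(\mathbf z)\uparrow\nabla M(\mathbf z)$ and $\Delta_hM(\mathbf z)\downarrow\nabla M(\mathbf z)$ as $h\downarrow0$.*

**Proof:** (a) Using the same $\mathbf u$ in the supremum at $\mathbf z\pm h\mathbf e_j$ gives $M(\mathbf z\pm h\mathbf e_j)\ge M(\mathbf z)\pm hu_j$, which is (7).

(b) As a finite supremum of affine functions, in the sense that its values are finite, $M$ is convex on $\mathbf R^p$ and hence continuous. By convexity, its difference quotients along $\mathbf e_j$ converge monotonically to the left and right partial derivatives. The set where these two limits differ is Borel, since the quotients are continuous. It meets each line parallel to $\mathbf e_j$ in a countable set, since a convex function of one variable has at most countably many corners. By Fubini's theorem it is a null set. Take the union over $j=1,\dots,p$. ∎

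**Proof of Theorem 2:** We first show that $M_n\to M$ uniformly on bounded sets. By (4),

$$G_n(\mathbf u)=\mathbf u^TA_n\mathbf u+(\lambda_n/\sqrt n)D(\mathbf u)\quad\text{for }\|\mathbf u\|\le\rho\sqrt n,$$

so $G_n\to G$ uniformly on bounded sets. By (3) and the positive definiteness of $A$, there are $a,b>0$ with $G_n(\mathbf u)\ge a\|\mathbf u\|^2-b\|\mathbf u\|$ for all $\mathbf u$ and all large $n$. The limit $G$ obeys the same bound.

For $\|\mathbf z\|\le r$, both bracketed expressions in (6) are therefore negative when $\|\mathbf u\|>R=(2r+b)/a$. They are continuous and vanish at $\mathbf u=\mathbf 0$, so both suprema are attained in the ball $\|\mathbf u\|\le R$. Hence

$$\sup_{\|\mathbf z\|\le r}|M_n(\mathbf z)-M(\mathbf z)|\le\tfrac12\sup_{\|\mathbf u\|\le R}|G_n(\mathbf u)-G(\mathbf u)|\to0.$$

By (2), $\mathbf W_n=O_p(1)$. Since $M$ is continuous, it follows that for each fixed $h\ne0$,

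$$\Delta_hM_n(\mathbf W_n)=\Delta_hM(\mathbf W_n)+o_p(1)\ \to_d\ \Delta_hM(\mathbf W). \tag{8}$$

Next, $\mathbf W$ has a density. By Lemma 1(b), the random vector $\mathbf U=\nabla M(\mathbf W)$ is almost surely defined, and

$$\Delta_{-h}M(\mathbf W)\uparrow\mathbf U,\qquad\Delta_hM(\mathbf W)\downarrow\mathbf U\qquad\text{as }h\downarrow0. \tag{9}$$

We have seen that $V(\mathbf u)=G(\mathbf u)-2\mathbf u^T\mathbf W$ attains its minimum. By (7) and (9), almost surely every minimizer equals $\mathbf U$.

Finally, (7) applied to $G_n$ gives $\Delta_{-h}M_n(\mathbf W_n)\le\mathbf U_n\le\Delta_hM_n(\mathbf W_n)$. For $\mathbf t\in\mathbf R^p$ and $h>0$, (8) and the portmanteau inequalities then yield

$$P(\Delta_hM(\mathbf W)<\mathbf t)\le\liminf_nP(\mathbf U_n\le\mathbf t)\le\limsup_nP(\mathbf U_n\le\mathbf t)\le P(\Delta_{-h}M(\mathbf W)\le\mathbf t).$$

Let $h\downarrow0$. By the monotone convergence in (9), the left side tends to $P(\mathbf U<\mathbf t)$ and the right side to $P(\mathbf U\le\mathbf t)$. These agree at every continuity point $\mathbf t$ of the distribution function of $\mathbf U$. Hence $\mathbf U_n\to_d\mathbf U=\mathrm{argmin}(V)$. ∎

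## References

Cox, G. (2020), "Almost sure uniqueness of a global minimum without convexity", *Ann. Stat.*, **48**, 584-606.

Ghosh, S., Gupta, S., and Ghosh, S. (2026), "L-PASSO: adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator", arXiv:2610.38092.

Griffiths, R. B. (1964), "A proof that the free energy of a spin system is extensive", *J. Math. Phys.*, **5**, 1215-1222.

Hansen, N. R. and Sokol, A. (2014), "Degrees of freedom for nonlinear least squares estimation", arXiv:1402.2997.

Hejný, I., Wallin, J., Bogdan, M., and Kos, M. (2024), "Unveiling low-dimensional patterns induced by convex non-differentiable regularizers", arXiv:2405.07677.

Kim, J. and Pollard, D. (1990), "Cube root asymptotics", *Ann. Stat.*, **18**, 191-219.

Knight, K. and Fu, W. J. (2000), "Asymptotics for lasso-type estimators", *Ann. Stat.*, **28**, 1356-1378.

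Liu, S. X., Adhikari, T., and Pandit, P. (2026), "Precise asymptotics of non-convex M-estimators", arXiv:2611.30798.

Liu, Y. and Wu, Y. (2007), "Variable selection via a combination of the $L_0$ and $L_1$ penalties", *Journal of Computational and Graphical Statistics*, **16**, 782-798.

Pimentel, L. P. R. (2014), "On the location of the maximum of a continuous stochastic process", *J. Appl. Probab.*, **51**, 152-161. Equation numbers refer to arXiv:1207.4469.

Rockafellar, R. T. (1970), "Convex analysis", *Princeton University Press*.

Tibshirani, R. (1996), "Regression shrinkage and selection via the lasso", *JRSS*, Ser. B, **58**, 267-288.

van der Vaart, A. W. (1998), "Asymptotic statistics", *Cambridge University Press*.

van der Vaart, A. W. and Wellner, J. A. (1996), "Weak convergence and empirical processes", *Springer*.
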